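# THE SUCCESSIVE LEAST-SQUARES TECHNIQUE WITH MULTIPLIERS: CUBIC CONVERGENCE AND THE LIMIT OF ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okamoto and Ong showed that Morrison's least-squares technique for nonlinear programming converges superlinearly when the constraint weight grows geometrically. We give a version with multipliers which converges cubically with a fixed weight. We assume $C^2$ data, a boundedness condition, a unique solution, existence of a multiplier, and second-order sufficiency at every multiplier. No constraint qualification, strict complementarity or convexity is needed. For regular $C^3$ problems with $m$ equality constraints we attain an order above three. For these problems we also prove that the best order of any deterministic technique with bounded weights, steered by the objective and constraint values, is $3+\Theta(3^{-m})$. All rates count exact global solutions of least-squares problems.

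## 1. Introduction

We consider the nonlinear programming problem

**(A)** minimize $f(x)$ subject to $g_i(x)\le0$ $(i\in I)$, $g_i(x)=0$ $(i\notin I)$, $x\in E^n$,

where $I\subset\{1,\dots,m\}$. Its minimum value is $v^*$. The case $I=\emptyset$ is called problem **(B)**. Morrison [13] solved (B) by successively minimizing

$$[f(x)-X_k]^2+t\|g(x)\|^2, \tag{1.1}$$

where the targets $X_k$ increase to $v^*$. Kowalik, Osborne and Ryan [10] introduced the tangent parameter, which is Newton's method for the square root $\varphi(X)$ of the minimum of (1.1). Rates for such penalty methods are also studied by Lootsma [11].

Okamoto and Ong [15] named this class the SULSET and let the weight grow, $t_{k+1}=ct_k$. Their Theorems 5.1 and 5.2 assume independent constraint gradients and a definiteness condition. They state that Morrison's sequence converges linearly for a fixed weight, and that for growing weights

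$$\|x^{k+1}-x^*\|\big/\|x^k-x^*\|\approx M/(2ct_k) \tag{1.2}$$

with a constant $M$. This corresponds to an error $\exp(-\Theta(k^2))$.

The search for $v^*$ can also be treated as scalar root finding, as in the level-set methods of Aravkin et al. [1]. Newton's method then has order two at a smooth simple root. Wang, Chen and Xia [17] recently obtained the minimax orders for monotone concave equations of Hölder smoothness up to four, the largest being $1+\sqrt3$. By the theorem of Brent, Winograd and Wolfe [3], no method using only values and first derivatives of the scalar function has order above three, even with unlimited memory.

A least-squares solution, however, also provides a multiplier estimate, and we feed this estimate back. Let $\rho_m>3$ be the positive root of

$$\rho^m=3\rho^{m-1}+2 . \tag{1.3}$$

Thus $\rho_1=5$, $\rho_2\approx3.562$, $\rho_3\approx3.196$ and $\rho_4\approx3.069$. Assuming that every least-squares problem is solved globally and exactly, we prove the following.

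1. Under Assumptions 2.1 and 3.1 (boundedness, a unique solution, $C^2$ data, and a nonempty set of multipliers, each satisfying second-order sufficiency), (1.2) can be replaced by
$$\|x^{k+1}-x^*\|\le K\|x^k-x^*\|^3/t_{k+1}.$$
This holds for problem (A) and any weights $t_k\ge1$, including $t_k\equiv1$.
2. For problem (B), if also the data are $C^3$ and the constraint gradients are independent, the order $\rho_{m+1}>3$ is attained with unit weight.
3. No deterministic technique which chooses its least-squares problems from the observed values of $f$ and $g$, with weights at most $\exp(O(3^k))$, has order above $\rho_m$. This holds already for analytic, strongly convex problems with linear constraints.

Several ingredients are known. Multiplier updates and constraint shifts are due to Hestenes [8] and Powell [16], and Lemma 3.2 is an analogue of the multiplier estimate of Bertsekas [2]. For related modifications of objective-target penalty functions, including Lagrangian ones, see Gill and Murray [6] and Meng et al. [12]. Lemma 3.1 is the known stability theory under second-order sufficiency [4], [7]. Section 4 uses Wolfe's secant idea [18], and section 5 uses the adversary method of [3], [14] and [17]. We know of no earlier proof of the three statements above.

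Section 2 gives the algorithm and its convergence, section 3 its rate, section 4 the acceleration, and section 5 the general class of techniques and the bound on their order.

## 2. The Least-Squares Technique with Multipliers

Let $Z=\{z\in E^m: z_i\ge0\ (i\in I),\ z_i=0\ (i\notin I)\}$ and $[a]_+=\max(0,a)$. For $z\in Z$ we write $q=g(x)+z$. We solve the problems

**(C)** minimize $S=[f(x)+\lambda^Tq-X]_+^2+t\|q\|^2$ over $x\in E^n$, $z\in Z$,

where $t\ge1$. The substitution $z_i=\zeta_i^2$ makes (C) unconstrained. A *solution* of (C) always means a global minimizer.

**ASSUMPTION 2.1** The functions $f$ and $g$ are continuous and (A) is feasible. For every $\alpha$, the set of $(x,z)\in E^n\times Z$ with $f(x)\le\alpha$ and $\|q\|\le\alpha$ is bounded.

Under this assumption (A) and (C) have solutions. By inserting a solution of (A) into $S$ we obtain

$$\min S=0\ \text{ if } X\ge v^*,\qquad 0<\min S\le(v^*-X)^2\ \text{ if } X<v^*. \tag{2.1}$$

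Positivity holds because $S=0$ forces $x$ to be feasible with $f(x)\le X$.

Let $(x^k,z^k)$ solve (C) for $(X_k,\lambda^k,t_k)$, with minimum $S_k>0$. Put

$$q^k=g(x^k)+z^k,\qquad r_k=[f(x^k)+(\lambda^k)^Tq^k-X_k]_+,\qquad X_k^M=X_k+\sqrt{S_k}.$$

By (2.1), the Morrison parameter $X_k^M$ is at most $v^*$. If $r_k>0$, we define a multiplier and a tangent parameter by

$$\mu^k=\lambda^k+t_kq^k/r_k,\qquad X_k^T=X_k+S_k/r_k . \tag{2.2}$$

Optimality with respect to $z$ gives $\mu^k_i\ge0$ and $\mu_i^kz_i^k=0$ for $i\in I$. Hence, with the Lagrangian $L(x,\mu)=f(x)+\mu^Tg(x)$,

$$X_k^T=f(x^k)+(\mu^k)^Tq^k=L(x^k,\mu^k). \tag{2.3}$$

Finally let $\tilde q^k_i=g_i(x^k)$ if $i\notin I$ or $\mu^k_i>0$, and $\tilde q_i^k=[g_i(x^k)]_+$ otherwise. Put $\delta_k=\|\tilde q^k\|$. Comparison of components gives $\delta_k\le\|q^k\|$.

**ALGORITHM 1**

**0. Preparation Phase.** Choose weights $t_k\ge1$ and numbers $\gamma,\Gamma>0$. Set $\lambda^0=0$. Solve (C) with $\lambda^0$, $t_0$ and $X=-1,-2,-4,\dots$ until the minimum is positive. Call the last target $X_0$.

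**I. Iteration Phase.** For $k=0,1,\dots$:

(i) If $r_k>0$ and $\|\mu^k\|\le\Gamma$, set $\lambda^{k+1}=\mu^k$. Otherwise set $\lambda^{k+1}=0$ and double $\Gamma$. We call this a *reset*.

(ii) Set $X_{k+1}=\max(X_k^M,\ X_k^T-\gamma\delta_k^2)$ if $r_k>0$, and $X_{k+1}=X_k^M$ otherwise. Solve (C) for $(X_{k+1},\lambda^{k+1},t_{k+1})$.

(iii) If the minimum is zero, double $\gamma$, replace $X_{k+1}$ by $X_k^M$, and solve (C) again. If the minimum is again zero, stop.

**THEOREM 2.1 (Convergence Theorem)** Let Assumption 2.1 hold. If Algorithm 1 stops, its last point solves (A). Otherwise

(i) $X_k$ increases to $v^*$, and $S_k\to0$;

(ii) $\{\lambda^k\}$ has a bounded subsequence, and along every such subsequence the distance from $x^k$ to the solution set of (A) tends to zero.

*Proof.* At a stop the point is feasible and $f(x)\le X_k^M\le v^*$.

Otherwise $X_k+\sqrt{S_k}\le X_{k+1}<v^*$ for all $k$. Hence $S_k$, $r_k$ and $q^k$ tend to zero. If there are finitely many resets, $\{\lambda^k\}$ is bounded. If there are infinitely many, $\lambda^k=0$ infinitely often. Along a subsequence with bounded $\lambda^k$,

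$$f(x^k)\le X_k+r_k+\|\lambda^k\|\|q^k\|=X_k+o(1).$$

So $x^k$ is bounded there, and each of its cluster points is feasible with value at most $\lim X_k\le v^*$. This proves both parts. Q.E.D.

## 3. The Rate of Convergence

Given a solution $x^*$, call $i\in I$ *inactive* if $g_i(x^*)<0$, and *active* otherwise. Let $\Lambda$ be the set of $\lambda$ with $\nabla_xL(x^*,\lambda)=0$, $\lambda_i\ge0$ for $i\in I$, and $\lambda_i=0$ for inactive $i$. A vector $p$ is *critical* if

$$\nabla f(x^*)^Tp\le0,\qquad \nabla g_i(x^*)^Tp=0\ \ (i\notin I),\qquad \nabla g_i(x^*)^Tp\le0\ \ (i\text{ active}).$$

**ASSUMPTION 3.1** Problem (A) has a unique solution $x^*$, near which $f$ and $g$ are $C^2$. The set $\Lambda$ is nonempty, and $p^T\nabla_x^2L(x^*,\lambda)p>0$ for every $\lambda\in\Lambda$ and every critical $p\ne0$.

The set $\Lambda$ may be unbounded. We need three lemmas, and we write $h=x-x^*$.

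**LEMMA 3.1** Let Assumption 3.1 hold and let $\bar\lambda\in\Lambda$. There are $c,C>0$ and $0<\eta\le1$ such that the following hold for $\|h\|\le\eta$, $z\in Z$ and $q=g(x)+z$.

(i) If $\hat\lambda\in\Lambda$ and $\|\hat\lambda-\bar\lambda\|\le\eta$, then $f(x)+\hat\lambda^Tq\ge v^*+c\|h\|^2-C\|q\|^2$.

(ii) If $\|q\|\le\eta$, $\|\mu-\bar\lambda\|\le\eta$, $\nabla_xL(x,\mu)=0$, and $\mu_i\ge0$, $\mu_iz_i=0$ for $i\in I$, then

$$\|h\|+\operatorname{dist}(\mu,\Lambda)\le C\|q\|,\qquad |L(x,\mu)-v^*|\le C\|q\|^2 .$$

*Proof.* Let $H=\nabla_x^2L(x^*,\bar\lambda)$. We first show that there are $c_1,C_1>0$ such that, for $x$ near $x^*$, $\hat\lambda\in\Lambda$ near $\bar\lambda$ and $z\in Z$,

$$h^THh+\hat\lambda^Tz+C_1\|q\|^2\ge c_1\|h\|^2 . \tag{3.1}$$

Note that $\hat\lambda^Tz\ge0$. If (3.1) fails, there are sequences with $h\to0$ and $\hat\lambda\to\bar\lambda$ whose $j$-th terms satisfy $h^THh+\hat\lambda^Tz+j\|q\|^2<\|h\|^2/j$. Then $h\ne0$, $q=o(\|h\|)$ and $\hat\lambda^Tz=O(\|h\|^2)$.

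Let $p$ be a cluster point of $h/\|h\|$. From $g(x)=q-z$ we get $\nabla g_i(x^*)^Tp\le0$ for active $i$, and $\nabla g_i(x^*)^Tp=0$ if $i\notin I$ or $\bar\lambda_i>0$. Hence $\nabla f(x^*)^Tp=0$, and $p$ is critical. But $p^THp\le0$, a contradiction.

In what follows, $o(\cdot)$ refers to $x\to x^*$ and $\hat\lambda,\mu\to\bar\lambda$. Taylor's theorem gives

$$f(x)+\hat\lambda^Tq=v^*+\tfrac12h^THh+\hat\lambda^Tz+o(\|h\|^2). \tag{3.2}$$

Together with (3.1) this proves (i).

In (ii), $z_i>0$ for inactive $i$ when $\eta$ is small, so $\mu_i=0$ for these $i$. We use Hoffman's theorem [9]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear relations. The point $\hat\lambda\in\Lambda$ nearest to $\mu$ therefore satisfies

$$\|\hat\lambda-\mu\|=O(\|\nabla_xL(x^*,\mu)\|)=O(\|h\|).$$

Also $\|\hat\lambda-\bar\lambda\|\le2\|\mu-\bar\lambda\|$. Expanding $L(x^*,\mu)=v^*$ about $x$ gives

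$$f(x)+\mu^Tq=L(x,\mu)=v^*-\tfrac12h^THh+o(\|h\|^2). \tag{3.3}$$

Subtracting (3.3) from (3.2), we obtain

$$h^THh+\hat\lambda^Tz=(\hat\lambda-\mu)^Tq+o(\|h\|^2).$$

By (3.1), $\frac12c_1\|h\|^2\le O(\|h\|\|q\|)+C_1\|q\|^2$ for small $\eta$. Hence $\|h\|=O(\|q\|)$, and (ii) follows from the bound on $\|\hat\lambda-\mu\|$ and (3.3). Q.E.D.

**LEMMA 3.2** Let $e>0$, $r,p,C\ge0$, $t\ge1$, $0\le l\le\frac14$ and $Ce\le\frac14$. If

$$r^2+tp^2\le e^2\qquad\text{and}\qquad r\ge e-lp-Cp^2,$$

then $r\ge e/2$ and $p\le4el/t$.

*Proof.* Since $p\le e$, we have $r\ge e/2$. Furthermore

$$tp^2\le(e-r)(e+r)\le2e(lp+Cp^2)\le2elp+p^2/2,$$

and $t-\frac12\ge t/2$. Q.E.D.

**LEMMA 3.3** Let Assumptions 2.1 and 3.1 hold, and suppose that Algorithm 1 does not stop. Along any subsequence with bounded $\lambda^k$, eventually $r_k>0$, the $\mu^k$ are bounded, and their cluster points lie in $\Lambda$.

*Proof.* Along the subsequence, $h=x^k-x^*\to0$ by Theorem 2.1. Suppose that, along a further subsequence, either $r_k=0$ or $\|\mu^k\|\to\infty$. Then $q^k\ne0$ and $\kappa_k=r_k/(t_k\|q^k\|)\to0$. We may assume that

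$$y^k=\kappa_k\lambda^k+q^k/\|q^k\|$$

converges to a unit vector $y$.

Optimality in (C) shows that $\Phi_k=\kappa_kf+(y^k)^Tg$ is stationary at $x^k$, and that $y^k_i\ge0$ and $y^k_iz^k_i=0$ for $i\in I$. In particular $y_i^k=0$ for inactive $i$ and large $k$. Fix $\bar\lambda\in\Lambda$. Passing to the limit shows that $\bar\lambda+sy\in\Lambda$ for every $s\ge0$.

We have $f(x^k)+(\lambda^k)^Tq^k\le X_k+r_k\le v^*$. With Lemma 3.1(i), this gives

$$\|h\|^2=O(\|q^k\|),\qquad f(x^k)-v^*=O(\|q^k\|). \tag{3.4}$$

Consequently

$$\Phi_k(x^k)-\Phi_k(x^*)=\kappa_k(f(x^k)-v^*)+(y^k)^Tq^k=(1+o(1))\|q^k\|.$$

By Taylor's theorem at $x^k$, the left side equals $-\frac12h^TDh+o(\|h\|^2)$, where $D=\sum_iy_i\nabla^2g_i(x^*)$. Thus $h\ne0$, and $\|q^k\|$ and $\|h\|^2$ are of the same order.

It follows that any cluster point $p$ of $h/\|h\|$ satisfies $p^TDp<0$. It is critical, because $q^k$ and $f(x^k)-v^*$ are $o(\|h\|)$. Assumption 3.1 then fails at $\bar\lambda+sy$ for large $s$, a contradiction.

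Hence eventually $r_k>0$ and $\mu^k$ is bounded. We have $\nabla_xL(x^k,\mu^k)=0$, $\mu_i^k\ge0$ on $I$, and eventually $\mu^k_i=0$ for inactive $i$. So the cluster points lie in $\Lambda$. Q.E.D.

**THEOREM 3.1 (Cubic Convergence Theorem)** If Assumptions 2.1 and 3.1 hold and $t_k\ge1$, then Algorithm 1 either stops at $x^*$ or has the following properties.

(i) $x^k\to x^*$, and $\lambda^k$ converges to a point of $\Lambda$.

(ii) For large $k$, each iteration solves exactly one least-squares problem.

(iii) There is a constant $K$ such that, for large $k$,

$$\|x^{k+1}-x^*\|\le\frac{K}{t_{k+1}}\|x^k-x^*\|^3,\qquad 0<v^*-X_{k+1}\le K\|x^k-x^*\|^2 .$$

*Proof.* Suppose that the algorithm does not stop. Put $e_k=v^*-X_k$ and $l_k=\operatorname{dist}(\lambda^k,\Lambda)$. By Theorem 2.1 and Lemma 3.3, a subsequence of $\{\mu^k\}$ converges to some $\bar\lambda\in\Lambda$. Take $C$ and $\eta$ from Lemma 3.1. For all sufficiently large $k$:

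(a) $e_k\le\eta$ and $Ce_k\le\frac18$;

(b) $\|\lambda^k-\bar\lambda\|\le\eta$ implies $\|x^k-x^*\|\le\eta$;

(c) $r_k>0$ and $\|\mu^k-\bar\lambda\|\le\eta$ imply $\lambda^{k+1}=\mu^k$.

Here (a) and (b) follow from Theorem 2.1. Statement (c) holds because either the resets cease or $\Gamma\to\infty$.

Let $k$ be this large and suppose $\|\lambda^k-\bar\lambda\|\le\eta/9$. Apply Lemma 3.1(i) with the point of $\Lambda$ nearest to $\lambda^k$. It gives

$$r_k\ge e_k-l_k\|q^k\|-C\|q^k\|^2 .$$

By (2.1), $r_k^2+t_k\|q^k\|^2\le e_k^2$. Lemma 3.2 now yields

$$r_k\ge e_k/2,\qquad \|q^k\|\le4e_kl_k/t_k,\qquad \|\mu^k-\lambda^k\|\le8l_k . \tag{3.5}$$

Hence $\|\mu^k-\bar\lambda\|\le\eta$ and $\lambda^{k+1}=\mu^k$. The slack $\tilde q^k-g(x^k)$ belongs to $Z$ and is complementary to $\mu^k$. We apply Lemma 3.1(ii) with this slack and use (2.3):

$$\|x^k-x^*\|+l_{k+1}\le C\delta_k,\qquad |X_k^T-v^*|\le C\delta_k^2 . \tag{3.6}$$

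In particular $l_{k+1}\le4Ce_kl_k\le l_k/2$.

By (c), there is a large $k_0$ with $\|\lambda^{k_0}-\bar\lambda\|\le\eta/200$. By induction, the subsequent steps $\|\lambda^{k+1}-\lambda^k\|$ sum to at most $16l_{k_0}$, and $17/200<1/9$. So (3.5) and (3.6) hold for all $k\ge k_0$. This proves (i).

Since the algorithm does not stop, $X_k^M<v^*$ for all $k$. Also $\delta_k>0$ for $k\ge k_0$. Otherwise $l_{k+1}=0$, so $q^{k+1}=0$ and $X^M_{k+1}=f(x^{k+1})\ge v^*$.

A zero minimum in step I(ii) therefore requires $X_k^T-\gamma\delta_k^2\ge v^*$. By (3.6), this requires $\gamma\le C$. As $\gamma$ doubles each time, it happens only finitely often. This proves (ii), and $\gamma$ is eventually constant.

From then on, $e_{k+1}\le(C+\gamma)\delta_k^2$. Therefore

$$\|x^{k+1}-x^*\|\le C\|q^{k+1}\|\le\frac{4Ce_{k+1}l_{k+1}}{t_{k+1}}\le\frac{4C^2(C+\gamma)}{t_{k+1}}\,\delta_k^3 .$$

Finally, for large $k$, we have $\tilde q_i^k=0$ for inactive $i$, and $|\tilde q_i^k|\le|g_i(x^k)-g_i(x^*)|$ for all other $i$. Thus $\delta_k=O(\|x^k-x^*\|)$, which proves (iii). Q.E.D.

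## 4. The Accelerated Technique

We call problem (B) *regular* if Assumptions 2.1 and 3.1 hold, $f$ and $g$ are $C^3$ near $x^*$, and the gradients $\nabla g_i(x^*)$ are linearly independent.

For a regular problem, the implicit function theorem gives a locally unique $C^2$ solution $(x(q),\mu(q))$ of

$$\nabla_xL(x,\mu)=0,\qquad g(x)=q$$

for small $q$ (cf. [5]). Global minimizers of $f$ on $\{g=q\}$ exist and tend to $x^*$ as $q\to0$, by Assumption 2.1 and uniqueness of $x^*$. Hence $x(q)$ is the only such minimizer for small $q$. The value function $v(q)=f(x(q))$ satisfies $\nabla v=-\mu(q)$, so it is $C^3$.

We shift the constraints in order to learn the Hessian of $v$:

**(D)** minimize $[f(x)+\lambda^T(g(x)-s)-X]_+^2+\|g(x)-s\|^2$.

At a solution $x$, put $q=g(x)$ and let $r$ be the positive part in (D). If $r>0$, put $\mu=\lambda+(q-s)/r$. In that case $x$ minimizes $f$ on $\{g=q\}$. So, for small $q$,

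$$x=x(q),\qquad f(x)=v(q),\qquad \mu=-\nabla v(q). \tag{4.1}$$

The same holds for the iterates of Algorithm 1. Let $u_1,u_2,\dots$ run cyclically through the coordinate vectors of $E^m$.

**ALGORITHM 2**

**I. Initial Phase.** Run Algorithm 1 with $t_k\equiv1$ until a new iterate has $r>0$ and $0<\|q\|\le1/(8\sqrt m)$. Denote it by $(x^0,q^0,\mu^0)$, and set $\sigma_0=\|q^0\|$.

**II. Acceleration Phase.** For $k=0,1,\dots$:

(i) If $k\le m$, set $\beta_k=1$ and $G_k=0$. Otherwise set $\beta_k=\sigma_{k-m}$ and define the matrix $G_k$ by
$$G_k(q^j-q^k)=\mu^k-\mu^j,\qquad j=k-m,\dots,k-1 .$$

(ii) Set $\omega_k=\log(1/\sigma_k)$, $\ \sigma_{k+1}=\omega_k^2\sigma_k^3\beta_k^2$, $\ s=\sigma_{k+1}u_{k+1}$ and $d=s-q^k$.

(iii) Obtain $x^{k+1},q^{k+1},r_{k+1},\mu^{k+1}$ by solving (D) with
$$\lambda=\mu^k-G_kd,\qquad X=f(x^k)-(\mu^k)^Td+\tfrac12d^TG_kd-\omega_k\sigma_k^2\beta_k .$$

(iv) If $r_{k+1}=0$ or $\|q^{k+1}-s\|>\sigma_{k+1}/(4\sqrt m)$, abandon this phase and resume Phase I where it was interrupted.

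**THEOREM 4.1 (Convergence Theorem of the Accelerated Technique)** If problem (B) is regular, then Algorithm 2 either stops at $x^*$ or eventually remains in Phase II. In the latter case the vectors $\lambda$ are bounded, and there are $c,C>0$ such that the solution $x^{(N)}$ of the $N$-th least-squares problem satisfies

$$\|x^{(N)}-x^*\|+|f(x^{(N)})-v^*|\le C\exp(-c\rho_{m+1}^N).$$

*Proof.* Since $\sigma\log^2(1/\sigma)<1$ on $(0,1)$, we have $\sigma_{k+1}\le\sigma_k^2$. As long as the phase is not abandoned, $\|q^j\|\le2\sigma_j$.

For $k>m$ and $k-m\le j<k$,

$$\left\|\frac{q^j-q^k}{\sigma_j}-u_j\right\|\le\frac1{4\sqrt m}+2\sigma_j\le\frac1{2\sqrt m}.$$

The matrix with columns $(q^j-q^k)/\sigma_j$ is therefore within $\frac12$ of a permutation matrix. Its inverse has norm at most $2$, and $G_k$ is well defined.

Suppose that $\sigma_0$ is small. The constants below depend only on the problem. By (4.1),

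$$(G_k-\nabla^2v(0))(q^j-q^k)=O(\sigma_j^2)\qquad(k>m,\ k-m\le j<k).$$

Hence $\|G_k-\nabla^2v(0)\|=O(\beta_k)$. This is also true for $k\le m$. Since $\|d\|\le3\sigma_k$ and $\sigma_k\le\beta_k$, Taylor's theorem gives

$$l:=\|\lambda+\nabla v(s)\|=O(\sigma_k\beta_k),\qquad e:=v(s)-X=(\omega_k+O(1))\sigma_k^2\beta_k>0. \tag{4.2}$$

Put $p=\|q^{k+1}-s\|$. Comparison with $x(s)$ gives $r_{k+1}^2+p^2\le e^2$. In particular $q^{k+1}$ is small, and

$$r_{k+1}\ge v(q^{k+1})+\lambda^T(q^{k+1}-s)-X\ge e-lp-O(p^2).$$

By Lemma 3.2, $r_{k+1}>0$ and

$$p\le4el=O(\omega_k\sigma_k^3\beta_k^2)=O(\sigma_{k+1}/\omega_k).$$

As $\omega_k\ge\omega_0$, the phase is never abandoned when $\sigma_0$ is small enough.

Unless Algorithm 1 stops, its iterates eventually have $r>0$ and $q\neq0$, and $q\to0$, by the proof of Theorem 3.1. Thus some Phase II continues forever. In that phase $\sigma_k\to0$, so (4.1) and (4.2) hold for large $k$. Hence $\lambda$ is bounded, and $x^k-x^*$ and $f(x^k)-v^*$ are $O(\sigma_k)$.

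It remains to estimate $\omega_k$. For $k>m$,

$$\omega_{k+1}=3\omega_k+2\omega_{k-m}-2\log\omega_k\ge(1-\kappa_k)(3\omega_k+2\omega_{k-m}),\qquad \kappa_k=\frac{2\log\omega_k}{3\omega_k}.$$

Since $\omega_k\ge2^k\omega_0$ and $\omega_0>2$, the numbers $\kappa_k$ lie in $(0,1)$ and are summable. By (1.3), the numbers $b_k=\omega_k/\rho_{m+1}^k$ satisfy

$$b_{k+1}\ge(1-\kappa_k)\min(b_k,b_{k-m}).$$

Therefore $\inf b_k>0$. The finitely many problems solved before the last phase change only the constants. Q.E.D.

## 5. The Generalization and the Limit of Acceleration

A *general technique* for problem (B) is a deterministic rule of the following kind. At step $k=1,2,\dots$ it chooses $X\in E^1$, vectors $\lambda,s\in E^m$, and a symmetric positive definite matrix $W$. It receives $f(x^k)$ and $g(x^k)$ for a global minimizer $x^k$ of

$$[f(x)+\lambda^Tg(x)-X]^2+(g(x)-s)^TW(g(x)-s), \tag{5.1}$$

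or of the same function with a positive part in the first bracket. It then announces an estimate $V_k$ of $v^*$. Its choices may depend on all values received earlier. Its *weight* at step $k$ is

$$\tau_k=1+\|W\|+\|\lambda\|^2 .$$

Up to scaling and an additive constant, every positive definite quadratic function of $(f,g)$ has the form (5.1). The class contains the techniques of [10], [13] and [15] started from a given target, as well as Algorithms 1 and 2. As usual for lower bounds, ties between minimizers may be resolved unfavourably.

Let $\mathcal A$ be the Banach algebra of real functions on $E^m$ which extend to bounded holomorphic functions on the tube $\|\operatorname{Im}q\|<1$. Its norm $\|\cdot\|_\infty$ is the supremum over the tube. Cauchy's estimates give

$$\|\nabla a\|\le\|a\|_\infty,\qquad \|\nabla^2a\|\le2\|a\|_\infty$$

on $E^m$. Also $\|\sin(u^Tq+c)\|_\infty\le\cosh1<2$ for real $c$ and real $u$ with $\|u\|\le1$.

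We use the test problems, in the variables $x=(q,\xi)\in E^m\times E^1$,

$$f=v(q)+\xi^2,\qquad g=q,\qquad v(q)=\tfrac12\|q\|^2+a(q),\qquad \|a\|_\infty\le\tfrac14 . \tag{5.2}$$

The eigenvalues of $\nabla^2v$ lie in $[\frac12,\frac32]$. These problems are analytic, strongly convex and regular, and $v^*=v(0)$.

For given $X,\lambda,s,W$, put

$$\psi_v(q)=v(q)+\lambda^Tq-X,\qquad J_v(q)=[\psi_v(q)]_+^2+(q-s)^TW(q-s).$$

The function $J_v$ is strictly convex and $C^1$, and has a unique minimizer $y$. Minimizing first over $\xi$ shows that both versions of (5.1) have a minimizer with

$$g=y,\qquad f=\max(v(y),\,X-\lambda^Ty).$$

We call these values the *reply of $v$*. The reply is unchanged if $v$ is modified, within the class (5.2), by a function which vanishes at $y$ together with its gradient.

**THEOREM 5.1 (Limit of Acceleration)** For every general technique there is a problem (5.2) on which, with the above replies,

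$$|V_k-v^*|\ge\frac{\varepsilon_k^2}{60k^2}\qquad\text{for all }k\ge1,$$

where $\varepsilon_j=1$ for $j\le0$ and

$$\varepsilon_k=\frac{\varepsilon_{k-1}^3\,\varepsilon_{k-m}^2}{10^6k^4\tau_k}. \tag{5.3}$$

*Proof.* Put $\eta_k=1/(30k^2)$, so that $4\sum\eta_k<\frac14$. We construct functions $v_k$ and $a_k\in\mathcal A$, and we record at most one point of $E^m$ at each step. We maintain the following properties:

$$\|a_k\|_\infty\le1,\qquad a_k(0)=\varepsilon_k,\qquad a_k=0\text{ at all points recorded up to step }k. \tag{5.4}$$

Start with $v_0=\frac12\|q\|^2$ and $a_j=1$ for $j\le0$. The modifications of $v_{k-1}$ at step $k$ will have total norm at most $4\eta_k$. So every function considered belongs to the class (5.2).

At step $k$, let the technique choose $X,\lambda,s,W$. Abbreviate

$$\eta=\eta_k,\quad \tau=\tau_k,\quad a=a_{k-1},\quad \varepsilon=\varepsilon_{k-1},\quad \bar a=a_{k-m},\quad \beta=\varepsilon_{k-m}\ge\varepsilon,$$

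$$\theta=\frac{\eta\varepsilon^2}{20\tau},\qquad \delta=\frac{\eta^2\varepsilon^3\beta}{100\tau}.$$

Choose a unit vector $u$ orthogonal to the points recorded at the preceding $m-1$ steps, and put

$$b(q)=\tfrac12\bar a(q)\sin(u^Tq).$$

Then $\|b\|_\infty\le1$, and $b$ vanishes at $0$ and at every point recorded so far. Consider the three candidates

$$w_0=v_{k-1},\qquad w_1=w_0+\eta a^2,\qquad w_2=w_1+\eta ab .$$

Write $\psi_i$, $J_i$ and $y^i$ for the corresponding functions and minimizers. On the ball $D=\{\|q\|\le2\theta\}$ we have

$$|a-\varepsilon|\le\frac{\varepsilon}{300},\qquad |\bar a-\beta|\le\frac{\beta}{300},\qquad |b|\le\theta\le\frac{\varepsilon^2}{600},\qquad \|\nabla\psi_i\|\le\tfrac12+\|\lambda\|\le\tau. \tag{5.5}$$

In each of three cases we select a function $w$, whose reply is given to the technique. We also select $\tilde a\in\mathcal A$ which vanishes at all recorded points and satisfies $\|\tilde a\|_\infty\le1$ and $|\tilde a(0)|\ge\varepsilon_k$.

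*Case 1: $\|y^i\|\ge\theta$ for some $i$.* Take $w=w_i$ and record $p=y^i$. Put

$$\tilde a(q)=\tfrac12a(q)\sin\frac{p^T(p-q)}{\|p\|\max(1,\|p\|)} .$$

Then $\tilde a(0)=\frac12\varepsilon\sin\min(\|p\|,1)\ge\varepsilon\theta/4\ge\varepsilon_k$.

*Case 2: all $\|y^i\|<\theta$, and $\psi_0(y^0)\le0$.* Stationarity gives $y^0=s$. Take $w=w_0-\eta a^2$. By (5.5),

$$\psi_w(s)\le-0.9\,\eta\varepsilon^2 . \tag{5.6}$$

So the reply is $g=s$, $f=X-\lambda^Ts$. Record no point, and take $\tilde a=a$.

*Case 3: all $\|y^i\|<\theta$, and $\psi_0(y^0)>0$.* We claim that

$$\max(|u^Ty^1|,\ |u^Ty^2|)\ge\delta . \tag{5.7}$$

Put $R=\psi_0(y^0)+\eta\varepsilon^2$. On $D$ we have $|\psi_0-\psi_0(y^0)|\le3\theta\tau=0.15\,\eta\varepsilon^2$. With (5.5), this gives $|\psi_i-R|\le R/5$ on $D$ for $i=1,2$. Hence, on $D$,

$$J_2-J_1=N(q)\sin(u^Tq),\qquad N=\tfrac12\eta a\bar a(\psi_1+\psi_2)\in\left[\tfrac34N_0,\tfrac54N_0\right],$$

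where $N_0=\eta\varepsilon\beta R$. Also, on $D$,

$$\|\nabla^2J_1\|\le2(\tfrac12+\|\lambda\|)^2+3.6R+2\|W\|\le4(\tau+R).$$

Suppose that (5.7) fails. Put $y=y^1-4\delta u$, which lies in $D$. Since $-5\delta<u^Ty<-3\delta$, we have $\sin(u^Ty)\le-\frac83\delta$. The minimality of $y^1$ and $y^2$, together with $\nabla J_1(y^1)=0$, now gives

$$\begin{aligned}-\tfrac54N_0\delta&\le J_2(y^2)-J_1(y^2)\le J_2(y)-J_1(y^1)\\&=(J_2-J_1)(y)+J_1(y)-J_1(y^1)\le-2N_0\delta+32(\tau+R)\delta^2 .\end{aligned}$$

Since $R\ge\eta\varepsilon^2$ and $\tau\ge\eta\varepsilon^2$, it follows that

$$\delta\ge\frac3{128}\,\eta\varepsilon\beta\,\frac{R}{\tau+R}\ge\frac3{256}\,\frac{\eta^2\varepsilon^3\beta}{\tau}>\delta .$$

This contradiction proves (5.7).

Choose $i\in\{1,2\}$ with $|u^Ty^i|\ge\delta$. Take $w=w_i$, record $p=y^i$, and put

$$\tilde a=\frac{b(p)\,a-a(p)\,b}{|a(p)|+|b(p)|}.$$

By (5.5), $|b(p)|\ge0.4\beta\delta$ and $|a(p)|+|b(p)|\le2\varepsilon$. Therefore

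$$|\tilde a(0)|\ge\frac{\beta\delta}5=\frac{\varepsilon^3\beta^2}{450000\,k^4\tau}\ge\varepsilon_k .$$

*Completion of the step.* In all cases put $a_k=\varepsilon_k\tilde a/\tilde a(0)$, which satisfies (5.4). Give the reply of $w$ to the technique, and let it announce $V_k$. Set $v_k=w\pm2\eta_ka_k^2$, choosing the sign so that

$$|V_k-v_k(0)|\ge2\eta_k\varepsilon_k^2 . \tag{5.8}$$

*The limit problem.* The functions $v_k$ converge to a function $v$ of the class (5.2). We check that $v$ gives the same replies as were given during the construction.

Suppose that a point $p$ was recorded at step $k$. Every modification made after that reply is a multiple of a product of two functions vanishing at $p$. So the value and gradient at $p$, and hence the reply, are preserved.

Suppose instead that Case 2 occurred at step $k$, and keep the notation of that step. Then $\|s\|<\theta$. For $j\ge k$ we have $|a_j(s)|\le\varepsilon_j+\theta\le2\theta$, and every later function $b$ satisfies $|b(s)|\le\theta$. The coefficients of all later modifications sum in absolute value to at most $\frac14$. Hence

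$$|v(s)-w(s)|\le\theta^2<0.9\,\eta\varepsilon^2 .$$

By (5.6), $\psi_v(s)<0$, and again the reply is preserved.

Thus the technique, applied to $v$, makes exactly the choices and estimates used above. Finally, since every $b$ vanishes at $0$,

$$|v(0)-v_k(0)|\le\eta_{k+1}\varepsilon_k^2+\sum_{j>k}3\eta_j\varepsilon_j^2\le\tfrac32\eta_k\varepsilon_k^2 .$$

With (5.8), this gives $|V_k-v^*|\ge\frac12\eta_k\varepsilon_k^2$. Q.E.D.

For $k\le m$, the recurrence (5.3) has the same cube and the same first power of the weight as Theorem 3.1(iii).

Let $\rho^*(m)$ be the supremum of the numbers $\rho$ for which some general technique has the following property. On every regular problem with $m$ constraints, and for every choice of minimizers, its weights are bounded and $|V_k-v^*|\le C\exp(-c\rho^k)$. The bound on the weights and the constants $c,C>0$ may depend on the problem and on that choice.

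**THEOREM 5.2 (The Best Order of Convergence)** For every $m\ge1$,

$$3<\rho_{m+1}\le\rho^*(m)\le\rho_m .$$

Consequently, as $m\to\infty$,

$$(2+o(1))\,3^{-m}\le\rho^*(m)-3\le6\cdot3^{-m}.$$

The same bounds hold if boundedness of the weights is relaxed to $\log\tau_k=O(3^k)$.

*Proof.* The lower bound is Theorem 4.1, with $V_k=f(x^{(k)})$.

For the upper bound, take the problem of Theorem 5.1 and put $\alpha_k=\log(1/\varepsilon_k)$. If $\log\tau_k=O(3^k)$, then

$$\alpha_k=3\alpha_{k-1}+2\alpha_{k-m}+O(3^k).$$

By (1.3), the numbers $b_k=\alpha_k/\rho_m^k$ satisfy

$$b_k\le\max(b_{k-1},b_{k-m})+O((3/\rho_m)^k).$$

They are bounded, because $\rho_m>3$. Hence $|V_k-v^*|\ge\exp(-C\rho_m^k)$ for some $C$ and all $k$, so no order above $\rho_m$ is possible.

Finally, $\rho_m-3=2\rho_m^{1-m}\le6\cdot3^{-m}$. This implies $(\rho_{m+1}/3)^m\to1$, and therefore $\rho_{m+1}-3=2\rho_{m+1}^{-m}=(2+o(1))3^{-m}$. Q.E.D.

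## 6. Conclusions

Under Assumptions 2.1 and 3.1, feeding the multiplier back into the least-squares problem gives cubic convergence with a fixed weight. For regular equality constrained problems, memory raises the order above three by an amount exponentially small in the number of constraints. Within the class of section 5, three is the largest order attainable for every number of constraints, and geometric growth of the weights does not change this.

These results count exact global least-squares solutions. They do not bound the work inside those solutions, and no numerical experiments are reported. A fixed weight also does not remove ill-conditioning: by (2.2), the effective penalty parameter is $t_k/r_k$, which tends to infinity. The exact value of $\rho^*(m)$ in $[\rho_{m+1},\rho_m]$ remains open.
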